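# EXACT RECOVERY OF SMOOTH-EDGED CARTOON IMAGES FROM OUT-OF-FOCUS BLUR AND IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images degraded by blur and impulsive noise are commonly restored by minimizing an $L^1$ fidelity term plus an edge-preserving regularizer. We prove that this restoration can be exact. The original is a planar piecewise constant image whose edges are disjoint closed curves with Lipschitz curvature. The blur kernel is a pill-box, possibly modified by a compactly supported $W^{1,1}$ function. The blurred image is overwritten on random pixels of side $\ell$ and is observed exactly elsewhere. For each sufficiently small fixed regularization weight, the original is the unique global minimizer with probability at least $1-C\exp(-c/\ell)$. This holds for total variation and for the piecewise constant Mumford-Shah regularizer with gray values in $[0,1]$. The noise may be balanced salt-and-pepper noise of any density below $1$. It may also have any density below $1/2$ and arbitrary values, chosen independently of its locations. The density threshold and the regularity of the edges are sharp, and without blur the result is false. If only pixel averages are observed, the $L^1$ errors of the two methods are $O(\ell^2)$ and $O(\ell^3)$ respectively.

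**Key words.** variational image deconvolution, impulsive noise, exact recovery, total variation, Mumford-Shah functional

**AMS subject classifications.** 49N45, 49Q20, 94A08

## 1. Introduction.

A blurred image in which some pixels have been destroyed is usually restored by minimizing a functional with two parts: an $L^1$ fidelity term, which tolerates outliers [18], and a regularizer that tolerates edges. Bar, Sochen and Kiryati [2] used the Mumford-Shah regularizer [17]. The convex variant with total variation (TV) [19, 21] is also widely used. The convergence of the numerical scheme of [2] is studied in [3], with pill-box blur and salt-and-pepper noise as the example. Such an analysis relates the iterates to the functional, but leaves open how the minimizer is related to the scene. Can the minimizer be the original image itself, although a fixed fraction of the data is wrong?

For several simpler classes of signals the answer is positive. Logan's phenomenon gives exact $L^1$ recovery of band-limited functions [11]. There are analogous results for linear codes [7] and for the deconvolution of point sources [4]. In certain random linear models, errors with random signs can be corrected even at densities close to one [20]. An edge, however, has infinitely many degrees of freedom inside a single corrupted pixel.

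For images with edges, less is known. In the absence of blur, the $L^1$-TV model leaves smooth shapes unchanged when the regularization is weak [8]. For noise-free data, exact penalization holds under a source condition [6]. Hohage and Werner [13] obtained error bounds for impulsive noise under source conditions. Their bounds remain positive when the corrupted set has positive measure. De Castro, Duval and Petit [10] proved that the structure of a piecewise constant image is stable in the low noise limit, under a non-degenerate source condition. They describe even noise-free identifiability as mostly open, with special cases settled in [5, 14]. We know of no result on the exact recovery of an infinite-dimensional family of edges from blur and noise of positive density.

This paper proves such a result, without assuming a source condition. It concerns planar piecewise constant images with disjoint closed $C^{2,1}$ edges, kernels that jump across a circle, and noise placed on a sufficiently fine random set of pixels. Below an explicit noise threshold, and for a small fixed regularization weight, the original is with high probability the unique global minimizer. This holds for both TV and the piecewise constant Mumford-Shah regularizer (Theorem 1).

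Exactness requires the uncorrupted part of the blurred image to be known as a function. With one number per pixel we obtain errors far below the pixel size (Theorem 2). For the piecewise smooth functional of [2, 3], restricted to gray values in $[0,1]$, we obtain an error bound rather than exactness (Corollary 1). Theorem 3 shows that the noise threshold and the class $C^{2,1}$ are sharp. It also shows that Theorem 1 fails for Gaussian blur and when there is no blur at all.

The reason that blur helps is geometric. Displace an edge slightly in the normal direction, and let $W$ be a primitive of the displacement along the edge. A disc of radius $r$ cuts arcs out of the edge. To first order, the average of the image over the disc changes by a signed sum of the values of $W$ at the ends of these arcs. Each value of $W$ is therefore recorded along a whole circle, however rapidly $W$ oscillates. This circle crosses about $r/\ell$ pixels, so out-of-focus blur acts on the edges as an error-correcting code.

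## 2. Problem Statement.

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $\mathcal U$ be the space of functions in $BV(\mathbb R^2)$ that vanish outside $\Omega$. We refer to [1] for standard facts on $BV$ and $SBV$. Let $B_r$ be the disc of radius $r$ about the origin. The blur kernel satisfies

$$h=a\chi_{B_r}+h_1,\qquad a\neq0,\quad h_1\in W^{1,1}(\mathbb R^2),\quad h\ge0,\quad \int h\,dx=1, \tag{2.1}$$

and vanishes outside some disc $B_{R_0}$, $R_0\ge r$. The pill-box is the case $h_1=0$. The data $g$ are observed on $\Omega'=\Omega+B_{R_0}$.

In this setting, the functional of [2, 3] has the weak form

$$\mathcal F_{\beta,\eta}(u)=\int_{\Omega'}\sqrt{(h*u-g)^2+\eta}\,dx+\beta\int|\nabla u|^2dx+\alpha\mathcal H^1(S_u), \tag{2.2}$$

where $u\in SBV(\mathbb R^2)$ and $S_u$ is the discontinuity set. Our main object is

$$\mathcal F(u)=\int_{\Omega'}|h*u-g|\,dx+\alpha J(u),\qquad u\in\mathcal U, \tag{2.3}$$

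with one of two regularizers. The first is $J_{TV}(u)=|Du|(\mathbb R^2)$. The second is

$$J_{MS}(u)=\mathcal H^1(S_u)\quad\text{if } u\in SBV(\mathbb R^2),\ \nabla u=0\text{ a.e.},\ 0\le u\le1,$$

and $J_{MS}(u)=\infty$ otherwise. It corresponds to $\eta=0$ and $\beta=\infty$ in (2.2).

The original image $u_0\in\mathcal U$ is a *cartoon*. This means that its edge set $K\subset\Omega$ is a nonempty finite union of disjoint simple closed curves $K_j$, and that $u_0$ takes values in $[0,1]$, is constant on each component of $\mathbb R^2\setminus K$, and jumps across every $K_j$. Unless stated otherwise, the curves are of class $C^{2,1}$, that is, their curvature is Lipschitz. We write $f_0=h*u_0$.

To describe the noise, divide the plane into half-open square pixels of side $\ell\le1$. Independently of the others, each pixel receives a label $i\in\{c,0,1,*\}$ with probability $p_i$. Let $E_i$ be the union of the pixels with label $i$, and set

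$$g=f_0\ \text{on }E_c,\qquad g=0\ \text{on }E_0,\qquad g=1\ \text{on }E_1,\qquad g=g_*\ \text{on }E_*.$$

Here $g_*$ is a locally integrable Borel function, which may depend on $u_0$ and $\ell$. We treat two cases.

**(A)** The function $g_*$ is independent of the labels. The radius $r$ is arbitrary.

**(B)** The function $g_*$ may be chosen after the labels are known, and no circle of radius $r$ meets $K$ in more than two points.

The geometric condition in (B) holds for all sufficiently small $r$. In case (A) we condition on $g_*$ and regard it as deterministic. The assumption on the noise level is

$$p_*+\max\{p_0,p_1\}<\tfrac12,\qquad\text{equivalently}\qquad \kappa:=p_c-p_*-|p_0-p_1|>0. \tag{2.4}$$

It admits balanced salt-and-pepper noise of any density below $1$, and noise with arbitrary values of any density below $1/2$.

Throughout, $w=u-u_0$. In case (A), put $\sigma=\operatorname{sign}(f_0-g_*)$ and define, for $Y\in L^1(\mathbb R^2)$,

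$$\mathcal L(Y)=\int_{E_c}|Y|+\int_{E_0}Y-\int_{E_1}Y+\int_{E_*}\sigma Y .$$

In case (B), replace the last term by $-\int_{E_*}|Y|$. The functional $\mathcal L$ is positively homogeneous and $1$-Lipschitz on $L^1$. Since $0\le f_0\le1$,

$$\mathcal F(u)-\mathcal F(u_0)\ge\mathcal L(h*w)+\alpha\big(J(u)-J(u_0)\big). \tag{2.5}$$

We use the norm

$$\|w\|_{-1}=\sup\Big\{\int\varphi w\,dx:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$

Since $h\in BV$, convolution with $h$ maps bounded functions to Lipschitz functions. By duality,

$$\|h*w\|_1\le C_h\|w\|_{-1}. \tag{2.6}$$

Constants $c,C>0$ may depend on $\Omega$, $h$, $u_0$ and the $p_i$, but never on $u$, $\ell$ or $g_*$.

## 3. Blurred Displacements of the Edges.

Parametrize $K$ by arc length, $s\mapsto\gamma(s)$, with tangent $\tau=\gamma'$. We identify $K$ with its parameter set, and write $|A|$ for the length of $A\subset K$. Let $\omega(\vartheta)=(\cos\vartheta,\sin\vartheta)$, let $C_s$ be the circle of radius $r$ about $\gamma(s)$, and put

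$$I(x)=\{s\in K: x\in C_s\},\qquad N(x)=\#I(x).$$

The map $(s,\vartheta)\mapsto\gamma(s)+r\omega$ has Jacobian $r\,\tau\cdot\omega$. Let $\lambda_s$ be the measure $r|\tau(s)\cdot\omega|\,d\vartheta$ on $C_s$. Its mass is $4r$. For Borel $G\ge0$, the area formula gives

$$\int\sum_{s\in I(x)}G(s,x)\,dx=\int_K\int G(s,x)\,d\lambda_s(x)\,ds. \tag{3.1}$$

In particular $N\in L^1$. For almost every $x$, the circle of radius $r$ about $x$ is transversal to $K$, so $N(x)$ is even.

With $\iota_s(x)=\operatorname{sign}\big(\tau(s)\cdot(x-\gamma(s))\big)$, define

$$SW(x)=\sum_{s\in I(x)}\iota_s(x)W(s),\qquad Ty(s)=r\int_0^{2\pi}y(\gamma(s)+r\omega)\,\tau(s)\cdot\omega\,d\vartheta .$$

For $W\in L^1(K)$ and bounded Borel $y$,

$$\int y\,SW\,dx=\int_KW\,Ty\,ds,\qquad\|SW\|_1\le4r\|W\|_1,\qquad T1=0. \tag{3.2}$$

For smooth $y$, the divergence theorem shows that $Ty=\frac{d}{ds}(\chi_{B_r}*y)(\gamma(s))$. Hence

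$$SW=-\chi_{B_r}*(W'\,ds)\qquad\text{for }W\in W^{1,1}(K), \tag{3.3}$$

where $W'ds$ is regarded as a measure on the plane. Thus $SW$ is the blurred image of an infinitesimal displacement of the edges.

We need to control the overlaps of the circles. Let $D=|\gamma(s')-\gamma(s)|$. If $0<D<2r$, the circles $C_s$ and $C_{s'}$ meet in two points $x_\pm(s,s')$.

**LEMMA 1.** *There are functions $j_\pm\ge0$ on $K\times K$, vanishing unless $0<D<2r$, such that for Borel $G\ge0$*

$$\int\sum_{\substack{s,s'\in I(x)\\ s\ne s'}}G(s,s',x)\,dx=\sum_\pm\iint G(s,s',x_\pm)\,j_\pm\,ds\,ds'. \tag{3.4}$$

*Moreover, for every $s$ and every Borel set $A\subset K$,*

$$\int_Aj_\pm(s,s')\,ds'\le C|A|^{1/2}. \tag{3.5}$$

*Proof.* If $D=2r$, the common point of the circles is the midpoint of the chord from $\gamma(s)$ to $\gamma(s')$. The gradient of $D$ vanishes almost everywhere on the level set $\{D=2r\}\subset K\times K$. At such points both tangents are orthogonal to the chord, so the midpoint map has zero Jacobian. These midpoints therefore form a null set and can be ignored.

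For $0<D<2r$ we have $x_\pm=\gamma(s)+r\omega(\vartheta_\pm)$, where

$$\vartheta_\pm=\arg(\gamma(s')-\gamma(s))\pm\arccos(D/2r).$$

Formula (3.1), followed by the one-dimensional area formula, gives (3.4) with

$$j_\pm=r\,|\tau(s)\cdot\omega(\vartheta_\pm)|\,|\partial_{s'}\vartheta_\pm| .$$

Fix $s$ and put $f(s')=4r^2-D^2$. Then $|f''|\le\Lambda$, with $\Lambda>0$ independent of $s$. The derivative of the argument above is bounded, because $K$ is a compact embedded $C^2$ manifold. Treating $D\le r$ and $D>r$ separately, we find

$$j_\pm\le C\big(1+|f'|/\sqrt f\big).$$

Consider a component of $\{f>0\}$ of length $L$. The derivative $f'$ vanishes somewhere in it, so $|f'|\le\Lambda L$ there. Let $\delta$ be the distance from $s'$ to the ends of the component, or $\delta=L$ if the component is a whole curve. Positivity of $f$ and Taylor's formula give $|f'|\le f/b+\Lambda b/2$ for $0<b\le\delta$. Where $f'\neq0$, the choice $b=\min\{\delta,|f'|/\Lambda\}$ yields

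$$f'^2/f\le2\Lambda L/\delta .$$

Summing over the components, the set where $|f'|/\sqrt f>m$ has length at most $4\Lambda|K|/m^2$. Consequently

$$\int_{A\cap\{f>0\}}\frac{|f'|}{\sqrt f}\,ds'\le\int_0^\infty\min\{|A|,Cm^{-2}\}\,dm\le C|A|^{1/2}.\qquad\square$$

## 4. Effect of the Noise.

We first identify the property of the noise that makes recovery possible. Let $\xi_i=\chi_{E_i}-p_i$. For a bounded Borel function $\xi$, put

$$[\xi]=\|\xi\chi_{\Omega'}\|_{-1}+\sup_{s,\Theta}\Big|\int_\Theta\xi(\gamma(s)+r\omega)\,d\vartheta\Big|+\sum_\pm\sup_{|\phi|,|\psi|\le1}\Big|\iint\xi(x_\pm)\phi(s)\psi(s')j_\pm\,ds\,ds'\Big|,$$

where $\Theta$ runs over the subintervals of $[0,2\pi]$. The last term is a weighted cut norm. We shall estimate it by counting four-cycles, as in the theory of quasi-random graphs [9].

In case (A) we also use the function

$$y=\chi_{E_0}-\chi_{E_1}+\sigma\chi_{E_*}-\frac{p_0-p_1+p_*\sigma}{p_c}\,\chi_{E_c}.$$

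It has expectation zero at every point. By (2.4), the fraction has modulus at most $1-\kappa$. Hence $|y|\le1$ and

$$\mathcal L(Y)\ge\kappa\int_{E_c}|Y|+\int yY. \tag{4.1}$$

The *discrepancy* of a realization of the noise is

$$\Delta=\sum_i[\xi_i]+\|y\chi_{\Omega'}\|_{-1}+\|Ty\|_{L^1(K)},$$

where the last two terms are omitted in case (B). From here on, the only properties of $\sigma$ used in estimating $\mathcal L$ are that it is Borel, bounded by $1$, and independent of the labels.

**LEMMA 2.** *For every $\delta>0$ there are $c,C>0$ such that $\mathbb P(\Delta>\delta)\le C\exp(-c/\ell)$.*

*Proof.* We may assume that $\ell$ is small, and treat the terms of $\Delta$ separately. We use McDiarmid's inequality [16]: if changing the label of the pixel $Q$ changes a function of the labels by at most $b_Q$, then the function deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2/\sum_Qb_Q^2)$.

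The test functions in the norms $\|\cdot\|_{-1}$ form a compact subset of $C(\overline{\Omega'})$, so it suffices to consider finitely many of them. For each one the mean is zero and $\sum b_Q^2\le C\ell^2$.

A circle meets a pixel in length at most $4\ell$. For an integral over a fixed arc, the mean is therefore zero and $\sum b_Q^2\le C\ell$. In particular $\mathbb P(|Ty(s)|>\delta)\le2\exp(-c/\ell)$ for each $s$. Since $|Ty|\le4r$, integration in $s$ and Markov's inequality give the required bound for $\|Ty\|_1$.

For the supremum over arcs, restrict $s$ to an $\ell^4$-net and the ends of $\Theta$ to an $\ell$-net. When a circle is translated by at most $\ell^4$, a point changes its pixel only if it lies within $\ell^4$ of one of $O(1/\ell)$ grid lines. Each of these strips contains a length $O(\ell^2)$ of the circle. The restriction therefore changes the supremum by $O(\ell)$. The nets have size polynomial in $1/\ell$, so a union bound applies.

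For the cut norm, fix the sign $+$, the other being identical. Let $j^M$ equal $j_+$ where $j_+\le M$ and $N(x_+)\le M$, and zero elsewhere. By Lemma 1 and the finiteness of $N$ almost everywhere, $j^M\to j_+$ in $L^1$. It thus suffices to consider, for fixed $M$, the supremum $\Gamma$ obtained with $j^M$ in place of $j_+$.

With $H=\xi_i(x_+)j^M$, two applications of the Cauchy-Schwarz inequality give

$$\Gamma^4\le|K|^4\int_{K^4}H(s_1,s_1')H(s_1,s_2')H(s_2,s_1')H(s_2,s_2').$$

Suppose that $j^M(s_1,s_1')>0$, and let $x=x_+(s_1,s_1')$. The set $I(x)$ is finite. If $s_2,s_2'\notin I(x)$, the three other intersection points in the integrand differ from $x$. For small $\ell$ they lie outside the pixel of $x$, and the integrand has expectation zero. By dominated convergence, $\mathbb E\Gamma\to0$ as $\ell\to0$.

Finally, (3.4) shows that one label changes $\Gamma$ by at most $M^2\ell^2$. Only $O(\ell^{-2})$ labels are involved, so McDiarmid's inequality completes the proof. $\square$

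The next lemma expresses the error-correcting property. It gives strong compactness of the displacements $W_n$, although no regularity is assumed of them.

**LEMMA 3.** *Assume (2.4) and either (A) or (B). Consider realizations of the noise with $\Delta_n\to0$, where $\ell$ and $\sigma$ may vary with $n$. Let $W_n$ be bounded in $L^1(K)$, let $F_n\to F$ in $L^1(\Omega')$, and suppose that*

$$\limsup_n\mathcal L_n(SW_n+F_n)\le0 .$$

*Then, along a subsequence, $W_n$ converges in $L^1(K)$ and $SW_n+F_n\to0$ in $L^1$.*

*Proof.* We may take $F_n=F$. Let $\xi_n$ denote any of the four centered indicators. The convergence $\Delta_n\to0$ has the following consequences.

- (E1) $\xi_n\to0$ weakly-$*$ in $L^\infty(\Omega')$.
- (E2) $\int\xi_n\,d\lambda_s\to0$ and $T\xi_n(s)\to0$ uniformly in $s$. For each bounded Borel $\varphi$, $T(\varphi\xi_n)\to0$ pointwise.
- (E3) For each $\Phi\in L^1(j_\pm\,ds\,ds')$, the integral $\iint\xi_n(x_\pm)\Phi\,\phi(s)\psi(s')j_\pm$ tends to zero uniformly over $|\phi|,|\psi|\le1$.

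They follow by approximating the respective weights with Lipschitz functions, step functions, and finite sums of products.

We also use the following consequence of Egorov's theorem. If $R_n\to R$ weakly in $L^1$, and $H_n$ is uniformly bounded and tends to $H$ in measure, then

$$\int R_nH_n\to\int RH. \tag{4.2}$$

*Step 1: splitting.* We use the subsequence splitting that goes back to [15]. Pass to a subsequence for which $\int\min\{|W_n|,m\}$ has a limit $L_m$ for every integer $m$. Choose $m_n\to\infty$ so slowly that $\int\min\{|W_n|,m_n\}\to\sup_mL_m$.

The truncations $U_n$ of $W_n$ at $\pm m_n$ are then uniformly integrable, and we may assume that $U_n\to U$ weakly in $L^1$. The remainders $Z_n=W_n-U_n$ vanish outside sets $A_n$ with $|A_n|\to0$.

The operator $S$ is bounded on $L^1$, and $|S\phi|\le N\|\phi\|_\infty$. Hence the functions $Y_n=SU_n+F$ are uniformly integrable. By (3.1), $SZ_n$ vanishes outside a set of area at most $4r|A_n|$. The integral of $|Y_n|$ over that set tends to zero, so

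$$\mathcal L_n(SW_n+F)=\mathcal L_n(SZ_n)+\mathcal L_n(Y_n)+o(1). \tag{4.3}$$

*Step 2: the concentrated part.* Cancellation in $SZ_n(x)$ requires two points of $A_n$ in $I(x)$. Thus

$$0\le\sum_{s\in I(x)}|Z_n(s)|-|SZ_n(x)|\le\sum_{\substack{s,s'\in I(x)\\ s\ne s'}}|Z_n(s)|\chi_{A_n}(s').$$

By Lemma 1, the right-hand side has integral at most $C|A_n|^{1/2}\|Z_n\|_1=o(1)$. It follows from (3.1) and (E2) that

$$\int_{E_i}|SZ_n|=4rp_i\|Z_n\|_1+o(1).$$

From (3.2) and (E2) we also have $\int_{E_i}SZ_n=o(1)$. Therefore

$$\mathcal L_n(SZ_n)\ge4r\kappa\|Z_n\|_1-o(1). \tag{4.4}$$

*Step 3: the uniformly integrable part.* For bounded Borel $\varphi$, properties (E1), (E2) and (4.2) give

$$\int\varphi\xi_nY_n=\int_KU_n\,T(\varphi\xi_n)+\int\varphi\xi_nF\to0. \tag{4.5}$$

Let $\chi_n$ be the indicator of the clean set $E_c$. We claim that

$$\mathcal L_n(Y_n)\ge\kappa\int\chi_n|Y_n|-o(1). \tag{4.6}$$

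In case (A), $y_n\to0$ weakly-$*$, while $Ty_n$ is uniformly bounded and tends to zero in measure. As in (4.5), $\int y_nY_n\to0$. The claim follows from (4.1).

In case (B), we show that $\int\xi_n|Y_n|\to0$. Almost everywhere, $N$ is $0$ or $2$. On $\{N=0\}$ we have $Y_n=F$, and (E1) applies. By (3.4), the integral over $\{N=2\}$ equals

$$\frac12\sum_\pm\iint\xi_n(x_\pm)\,\big|\iota_s(x_\pm)U_n(s)+\iota_{s'}(x_\pm)U_n(s')+F(x_\pm)\big|\,j_\pm\,ds\,ds'.$$

By uniform integrability, the $U_n$ can be approximated in $L^1$, uniformly in $n$, by functions with values in a fixed finite set. For such functions, splitting the integral according to the values at $s$ and $s'$ gives finitely many terms covered by (E3). Hence $\int\xi_n|Y_n|\to0$. Together with (4.5), this gives

$$\mathcal L_n(Y_n)=(p_c-p_*)\int|Y_n|+(p_0-p_1)\int Y_n+o(1),$$

which implies (4.6).

Combining (4.3), (4.4) and (4.6), we obtain

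$$\|Z_n\|_1\to0,\qquad\int\chi_n|Y_n|\to0 .$$

By (4.5), $p_c\int\varphi(SU+F)=\lim\int\varphi\chi_nY_n=0$ for every bounded Borel $\varphi$. Thus $F=-SU$. Consequently $Y_n=SR_n$, where $R_n=U_n-U$ tends weakly to zero.

*Step 4: exclusion of oscillations.* Fix $M$, and put $b=\chi_{\{N\le M\}}$ and $\psi_n=\operatorname{sign}R_n$. We may assume that $\psi_n$ converges weakly-$*$. Since $|b\,S\psi_n|\le M$, we have $\int\chi_nb\,SR_n\,S\psi_n\to0$. By (3.1) and (3.4), this integral equals

$$\int_K|R_n(s)|\Big(\int\chi_nb\,d\lambda_s\Big)ds+\int_KR_nH_n\,ds, \tag{4.7}$$

where

$$H_n(s)=\sum_\pm\int_K(\chi_n\,b\,\iota_s\,\iota_{s'})(x_\pm)\,\psi_n(s')\,j_\pm\,ds'.$$

The $H_n$ are uniformly bounded by (3.5). Write $\chi_n=p_c+\xi_n$. The part of $H_n$ containing $p_c$ converges pointwise, and the part containing $\xi_n$ tends to zero in $L^1(K)$ by (E3). By (4.2), the second term of (4.7) tends to zero.

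The first term therefore tends to zero as well, and (E2) yields

$$4rp_c\limsup_n\|R_n\|_1\le\sup_n\int_K|R_n(s)|\,\lambda_s(\{N>M\})\,ds .$$

The functions $s\mapsto\lambda_s(\{N>M\})$ are bounded by $4r$ and tend to zero almost everywhere as $M\to\infty$. Since the $R_n$ are uniformly integrable, the right-hand side tends to zero. Hence $W_n\to U$ in $L^1$, and $SW_n+F\to SU+F=0$. $\square$

## 5. Effect of the Regularizers.

A competitor $u$ need not be a displacement of the edges of $u_0$. In this section we show that, after blurring, the difference lies in a compact set whose size is controlled by the regularizer. We use a Bregman distance [6] built from a damped extension of the normal field. Fields of this kind are familiar from stability estimates for interfaces [12] and for anisotropic TV [14].

Let $\nu$ be the unit normal to $K$ that points towards the larger value of $u_0$. Then $\nu'=k\tau$ with $k$ Lipschitz. Let $d$ be the distance to $K$. Fix $\rho\in(0,1/2)$ so small that

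$$X(s,t)=\gamma(s)+t\nu(s),\qquad|t|\le2\rho,$$

is a diffeomorphism onto a subset of $\Omega$, with Jacobian $1+tk\in[\frac12,\frac32]$. We regard $s,t,\tau,\nu$ as functions on the tube $\mathcal T=\{d<2\rho\}$.

Choose $\zeta\in C_c^\infty(-2\rho,2\rho)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\rho,\rho]$. Set

$$z=(1-t^2)\zeta(t)\,\nu .$$

Both $z$ and $\zeta(t)$ are extended by zero outside $\mathcal T$. Since $\operatorname{div}\nu=k/(1+tk)$, the function $\operatorname{div}z$ is Lipschitz. Define

$$\mathcal E(u)=|Du|(\mathbb R^2)-\int z\cdot Du=J_{TV}(u)-J_{TV}(u_0)+\int w\operatorname{div}z\,dx \tag{5.1}$$

and

$$\mathcal B=\mathcal B(u)=\mathcal E(u)+\|w\|_{-1}.$$

Note that $\mathcal E\ge0$.

By shrinking and mollifying, every $u\in\mathcal U$ is an $L^1$ limit of functions in $C_c^\infty(\Omega)$ whose total variations converge to that of $u$. The quantity $\mathcal B$ converges along such a sequence. We may therefore prove inequalities that are stable under this convergence for smooth $u$ only.

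**LEMMA 4.** *For every $u\in\mathcal U$,*

$$\int d\,|w|\,dx+\int_{\mathcal T}|t|\,|\tau\cdot Du|\le C\mathcal B,\qquad\|w\|_1+|\tau\cdot Du|(\mathcal T)\le C(\mathcal B^{1/2}+\mathcal B). \tag{5.2}$$

*If $u_n\ne u_0$ and $\int\varphi w_n=o(\mathcal B(u_n))$ for every $\varphi\in C^1(\mathbb R^2)$, then $\int d\,|w_n|\,dx=o(\mathcal B(u_n))$.*

*Proof.* In $\mathcal T$, every unit vector $\theta$ satisfies

$$1-z\cdot\theta\ge\max\big\{t^2,\ \tfrac12(\tau\cdot\theta)^2,\ (\nu\cdot\theta)^-\big\}. \tag{5.3}$$

Outside $\mathcal T$ the left-hand side equals $1$. Taking for $\theta$ the direction of $Du$, we get

$$\int d^2|Dw|+\int_{\mathcal T}|t|\,|\tau\cdot Du|+(\nu\cdot Du)^-(\mathcal T)\le C\mathcal B. \tag{5.4}$$

By (5.1), $|Du|(\mathbb R^2)\le C(1+\mathcal B)$. The bound on $|\tau\cdot Du|(\mathcal T)$ now follows from (5.3) and the Cauchy-Schwarz inequality.

Let $m_\delta$ be a standard mollifier of radius $\delta\le1$. Then $\|m_\delta*w\|_1\le C\delta^{-1}\|w\|_{-1}$, and hence

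$$\|w\|_1\le C\delta(1+\mathcal B)+C\delta^{-1}\mathcal B .$$

The choice $\delta=\min\{1,\mathcal B^{1/2}\}$ gives the bound on $\|w\|_1$. Away from the edges, (5.4) gives the better estimate

$$\int_{d>\varepsilon}|w|\le C\delta\varepsilon^{-2}\mathcal B+\|m_\delta*w\|_1,\qquad0<\delta\le\varepsilon/2. \tag{5.5}$$

Near the edges, $tw$ is almost nonpositive. For smooth $u$, put

$$b(s)=\frac1\rho\int_{\rho<|t|<2\rho}|w|\,dt+\int_{|t|<2\rho}(\partial_tu)^-\,dt .$$

By (5.4) and (5.5), $\|b\|_{L^1(K)}\le C\mathcal B$. Integration along the normals shows that $w\le b(s)$ for $0<t<\rho$, and $w\ge-b(s)$ for $-\rho<t<0$. Thus $|tw|\le-tw+2|t|b$ for $|t|<\rho$. For $\varepsilon\le\rho/2$ we conclude that

$$\int_{d<\varepsilon}d\,|w|\,dx\le-\int_{\mathcal T}t\,\zeta(\rho t/\varepsilon)\,w\,dx+C\varepsilon^2\mathcal B. \tag{5.6}$$

This extends to all $u\in\mathcal U$.

Taking $\varepsilon=\rho/2$ and $\delta=\rho/4$ in (5.5) and (5.6) completes the proof of (5.2). For the last assertion, divide (5.5) and (5.6) by $\mathcal B(u_n)$. By dominated convergence, $\|m_\delta*w_n\|_1/\mathcal B(u_n)\to0$. Let $n\to\infty$, then $\delta\to0$, and finally $\varepsilon\to0$. $\square$

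We now assign a displacement to each $u\in\mathcal U$. Put

$$w^\sharp(s,t)=\zeta(t)(1+tk(s))\,w(X(s,t)),\qquad V(s)=\int w^\sharp(s,t)\,dt .$$

For a function on $K$, a bar denotes its mean on each curve $K_j$. Define $W$ by

$$V=\bar V-W',\qquad\bar W=0 .$$

For $f\in L^\infty(K)$, let $\phi_f$ be the primitive of $f-\bar f$ with mean zero on each curve. Integration by parts gives

$$\int_KfW\,ds=\int_K\phi_fV\,ds=\int_{\mathcal T}\phi_f(s)\zeta(t)\,w\,dx. \tag{5.7}$$

**LEMMA 5.** *There is a compact set $\mathcal C\subset L^1(\Omega')$ such that, for every $u\in\mathcal U$,*

1. *$\|W\|_1+\|\bar V\|_\infty\le C\|w\|_{-1}$;*
2. *$\|w\|_{-1}\le C\big(\|W\|_1+\|\bar V\|_\infty+\int d\,|w|\,dx\big)$;*
3. *$\|V\|_1+\|W'\|_1\le C(\mathcal B^{3/4}+\mathcal B)$;*
4. *$h*w-aSW\in\mathcal B(u)\,\mathcal C$.*

*Proof.* We may assume that $u$ is smooth. Part 1 follows from (5.7), and from testing $w$ against $\zeta(t)$ on each component of $\mathcal T$.

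Since $k$ is Lipschitz,

$$|\partial_sw^\sharp|\le C(|w|+|\tau\cdot\nabla u|). \tag{5.8}$$

By Lemma 4, $\|W''\|_1=\|V'\|_1\le C(\mathcal B^{1/2}+\mathcal B)$. Part 3 follows from part 1 and the interpolation inequality $\|W'\|_1^2\le4\|W\|_1\|W''\|_1$ for periodic functions.

Next, define

$$Z(s,t)=\int_t^{2\rho}w^\sharp(s,t')\,dt'\quad(t>0),\qquad Z(s,t)=-\int_{-2\rho}^tw^\sharp(s,t')\,dt'\quad(t<0).$$

Then $\|Z\|_1\le\int d\,|w|\,dx$. By (5.8) and Lemma 4,

$$\int\|Z(\cdot,t)\|_{W^{1,1}(K)}\,dt\le C\mathcal B. \tag{5.9}$$

For $\varphi\in C^1(\mathbb R^2)$, write $\varphi(X(s,t))-\varphi(\gamma(s))$ as an integral along the normal. This gives

$$\int\varphi w=\int\varphi(1-\zeta)w+\int_K\varphi(\gamma)\bar V\,ds+\int_KW\,\tau\cdot\nabla\varphi(\gamma)\,ds+\iint Z\,\nu\cdot\nabla\varphi(X)\,ds\,dt. \tag{5.10}$$

Since $1-\zeta$ vanishes where $d\le\rho$, part 2 follows.

For part 4, take $\varphi(x)=\int\psi(x')h(x'-x)\,dx'$ with $\psi$ smooth. The left-hand side of (5.10) becomes $\int\psi\,(h*w)$, and

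$$\nabla\varphi(x)=ar\int_0^{2\pi}\psi(x+r\omega)\,\omega\,d\vartheta-\int\psi(x')\nabla h_1(x'-x)\,dx'. \tag{5.11}$$

Thus (5.10) is a decomposition of $h*w$. Its first two terms, and the contributions of $\nabla h_1$ to the last two, are superpositions of translates of $h$ and of the components of $\nabla h_1$. Their total mass is at most $C\mathcal B$. The translates by points of $\overline\Omega$ form a compact subset of $L^1$. By Mazur's theorem, its closed absolutely convex hull is compact as well. All these terms therefore lie in $\mathcal B$ times a fixed compact set.

The circular integral in (5.11) contributes $aSW$ to the third term of (5.10). To the fourth it contributes $a\int S_t(Z(\cdot,t))\,dt$. Here $S_t\phi$ denotes the image of the measure $r\phi(s)\,\nu(s)\cdot\omega\,ds\,d\vartheta$ under the map

$$\Psi_t(s,\vartheta)=X(s,t)+r\omega .$$

The Jacobian $r(1+tk)\,\tau\cdot\omega$ of $\Psi_t$ is nonzero almost everywhere. Hence $S_t$ maps $L^1(K)$ to $L^1(\Omega')$, with norm at most $4r$.

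The map $(t,\phi)\mapsto S_t\phi$ is continuous. Indeed, $\Psi_t$ depends continuously on $t$ in $C^1$. Consider a continuous density supported in a small neighborhood of a regular point of $\Psi_{t_0}$. By the inverse function theorem, its image under $\Psi_t$ is continuous in $L^1$ at $t=t_0$. Such densities span a dense subspace of $L^1(K\times[0,2\pi])$, and taking images does not increase the $L^1$ norm.

The unit ball of $W^{1,1}(K)$ is relatively compact in $L^1(K)$. Therefore the set

$$\{S_t\phi:\ |t|\le2\rho,\ \|\phi\|_{W^{1,1}(K)}\le1\}$$

is relatively compact. Mazur's theorem and (5.9) complete the proof. $\square$

It remains to compare $\mathcal B$ with the regularizers. Put $q=2$ for $J_{TV}$ and $q=4/3$ for $J_{MS}$, and let

$$\mathcal G(w)=\min\{\|w\|_1,\|w\|_1^q\}.$$

**LEMMA 6.** *For either regularizer, there are $c_1,C_1>0$ such that*

$$J(u)-J(u_0)\ge c_1\big(\mathcal B(u)+\mathcal G(w)\big)-C_1\|w\|_{-1}\qquad\text{for all }u\in\mathcal U. \tag{5.12}$$

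*Proof.* For $J_{TV}$, this follows from (5.1), the Lipschitz continuity of $\operatorname{div}z$, and (5.2).

For $J_{MS}$, suppose that the assertion is false. Then there are $u_n$ with

$$J(u_n)-J(u_0)+n\|w_n\|_{-1}<\tfrac1n\big(\mathcal B(u_n)+\mathcal G(w_n)\big). \tag{5.13}$$

We drop the index $n$, and write $\mu$ for the restriction of $\mathcal H^1$ to $S_u$. Since $0\le u\le1$, we have $|Du|\le\mu$ and $\mathcal B+\mathcal G\le2J(u)+C$. Hence $\limsup J(u)\le J(u_0)$ and $\|w\|_{-1}\to0$. By compactness in $BV$, $w\to0$ in $L^1$.

We use the structure theorem for piecewise constant functions [1, Section 4.4]. Up to a null set, $u$ has countably many level sets $P_i$, and $\sum_i\operatorname{Per}(P_i;A)=2\mu(A)$ for every open set $A$.

*Step 1: dominant values.* Let $\mathcal T_j$ be the component of $\mathcal T$ around $K_j$, and let $c^-<c^+$ be the values of $u_0$ in it. The truncation of $u$ to $[c^-,c^+]$ has variation at most $(c^+-c^-)\mu$, and converges to $u_0$ in $\mathcal T_j$. Lower semicontinuity gives

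$$\liminf\mu(\mathcal T_j\cap\{d<\varepsilon\})\ge|K_j|$$

for every $\varepsilon>0$. Since $\limsup\mu(\mathbb R^2)\le|K|$, it follows that $\mu(\{d\ge\varepsilon\})\to0$.

For $\varepsilon\le\rho$, apply the relative isoperimetric inequality to the $P_i$ in the connected Lipschitz domains $A_\varepsilon^\pm=\mathcal T_j\cap\{\pm t>\varepsilon\}$. If no level set filled more than half of $A_\varepsilon^\pm$, summation would give $|A_\varepsilon^\pm|\le C_\varepsilon\mu(A_\varepsilon^\pm)$, which is false for large $n$. Hence there are values $\tilde c^\pm$ such that

$$|A_\varepsilon^\pm\cap\{u\ne\tilde c^\pm\}|\le C_\varepsilon\,\mu(A_\varepsilon^\pm)^2. \tag{5.14}$$

Define $\tilde c^\pm$ using $\varepsilon=\rho$. The domains are nested, so for each fixed $\varepsilon$ the same values satisfy (5.14) for large $n$. Thus $\tilde c^\pm\to c^\pm$, and the set

$$R=\mathcal T_j\cap\{u\ne\tilde c^+,\ u\ne\tilde c^-\}$$

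has area tending to zero.

*Step 2: the excess of length.* In $\mathcal T_j$, let $v=1$ where $u=\tilde c^+$, let $v=0$ where $u=\tilde c^-$, and let $v=1/2$ on $R$. Write $\mu=\mu'+\mu''$, where $\mu'$ is the part on which the two traces of $u$ are $\tilde c^+$ and $\tilde c^-$. Let $\theta$ be the direction of $Du$. Then $|Dv-\theta\mu'|\le\mu''/2$ and $|D\chi_R|\le\mu''$ in $\mathcal T_j$. Therefore

$$e_j:=\mu(\mathcal T_j)-\int_{\mathcal T_j}z\cdot Dv\ \ge\ \int_{\mathcal T_j}(1-z\cdot\theta)\,d\mu'+\tfrac12\mu''(\mathcal T_j). \tag{5.15}$$

Put $e=\sum_je_j+\mu(\mathbb R^2\setminus\mathcal T)$. Since $|Du|\le\mu$,

$$\mathcal E(u)\le4e. \tag{5.16}$$

The relative isoperimetric inequality in $\mathcal T_j$ gives

$$|R|\le C|R|^{1/2}\mu''(\mathcal T_j)=o(1)\,e .$$

By (5.3) and (5.15), $\mu(A_\rho^\pm)\le Ce$. Test $w$ against a fixed smooth function with integral $1$ and support in $A_\rho^\pm$. Using (5.14), we obtain

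$$|\tilde c^\pm-c^\pm|\le C\|w\|_{-1}+o(1)\,e .$$

Let $\chi^+$ be the indicator of $\{t>0\}$. Outside $R$ we have $u=\tilde c^-+(\tilde c^+-\tilde c^-)v$. The last two estimates imply

$$\|w-(\tilde c^+-\tilde c^-)(v-\chi^+)\|_{L^1(\mathcal T_j)}\le C\|w\|_{-1}+o(1)\,e. \tag{5.17}$$

Integration by parts now gives

$$J(u)-J(u_0)=e-\sum_j\int_{\mathcal T_j}(v-\chi^+)\operatorname{div}z\,dx\ \ge\ (1-o(1))\,e-C\|w\|_{-1}. \tag{5.18}$$

In particular $e\to0$.

*Step 3: the $L^1$ norm.* Let $P=\{v=1\}$. By (5.3) and (5.15), $(\nu\cdot D\chi_P)^-(\mathcal T_j)\le2e$. Slice along the normals. For $s$ outside a set of length at most $Ce$, the function $t\mapsto\chi_P(X(s,t))$ has no downward jump. On each such normal, $\chi_P-\chi^+$ has constant sign, so no cancellation occurs in its integral.

Since $v-\chi_P=\chi_R/2$, estimate (5.17) yields

$$\int\zeta|w|\,dx\le\|V\|_1+C(e+\|w\|_{-1}).$$

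By Lemma 4, $\int(1-\zeta)|w|\le C\mathcal B$. Part 3 of Lemma 5 and (5.16) therefore give, for large $n$,

$$\|w\|_1\le C(e+\|w\|_{-1})^{3/4}.$$

Together with (5.16) and (5.18), this shows that

$$\mathcal B(u)+\mathcal G(w)\le C\big(J(u)-J(u_0)+C\|w\|_{-1}\big),$$

which contradicts (5.13) for large $n$. $\square$

## 6. Exact Recovery.

The results of Sections 4 and 5 combine to give the main theorem.

**THEOREM 1.** *Let $u_0$ be a cartoon with $C^{2,1}$ edges, and let $h$ satisfy (2.1). Let the noise satisfy (2.4) and either (A) or (B). Let $J$ be $J_{TV}$ or $J_{MS}$. There are $\alpha_0,c_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ there are $c,C>0$ such that, with probability at least $1-C\exp(-c/\ell)$,*

$$\mathcal F(u)-\mathcal F(u_0)\ge c_0\alpha\big(\|u-u_0\|_{-1}+\mathcal G(u-u_0)\big)\qquad\text{for all }u\in\mathcal U. \tag{6.1}$$

*In particular, $u_0$ is the unique global minimizer of $\mathcal F$. In case (B), this holds simultaneously for all $g_*$.*

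*Proof.* We claim that for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that

$$\Delta\le\delta(\varepsilon)\ \text{ and }\ \|w\|_{-1}\ge\varepsilon\mathcal B(u)\quad\Longrightarrow\quad\mathcal L(h*w)\ge\delta(\varepsilon)\mathcal B(u). \tag{6.2}$$

Otherwise there are realizations with $\Delta_n\to0$, and functions $u_n\ne u_0$, such that $\hat w_n=w_n/\mathcal B(u_n)$ satisfies

$$\varepsilon\le\|\hat w_n\|_{-1}\le1,\qquad\limsup_n\mathcal L_n(h*\hat w_n)\le0 .$$

Let $V_n$ and $W_n$ be the displacements assigned to $u_n$, also divided by $\mathcal B(u_n)$. By Lemma 5, $W_n$ is bounded in $L^1$, and along a subsequence $h*\hat w_n=S(aW_n)+F_n$ with $F_n$ convergent. Apply Lemma 3. Since $a\ne0$, along a further subsequence $W_n$ converges in $L^1$ and $h*\hat w_n\to0$.

Every distributional limit point of $\hat w_n$ has compact support and is annihilated by convolution with $h$. Its Fourier transform and that of $h$ are entire, and the latter is nonzero at the origin. The limit point is therefore zero. Since $\|\hat w_n\|_{-1}\le1$, it follows that $\int\varphi\hat w_n\to0$ for every $\varphi\in C^1(\mathbb R^2)$.

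Hence $\bar V_n\to0$, and $\int d\,|\hat w_n|\,dx\to0$ by Lemma 4. Formula (5.7) with continuous $f$ shows that the $L^1$ limit of $W_n$ is zero. Part 2 of Lemma 5 now gives $\|\hat w_n\|_{-1}\to0$. This contradiction proves (6.2).

With the constants of Lemma 6 and (2.6), set

$$\varepsilon_1=\frac{c_1}{2C_1},\qquad\alpha_0=\frac{\delta(\varepsilon_1)}{C_1},\qquad\varepsilon_2=\frac{\alpha c_1}{4C_h}.$$

By Lemma 2, the event $\Delta\le\min\{\delta(\varepsilon_1),\delta(\varepsilon_2)\}$ has the required probability. Assume that it occurs.

If $\|w\|_{-1}\ge\varepsilon_1\mathcal B$, then (6.2) gives $\mathcal L(h*w)\ge\alpha C_1\|w\|_{-1}$.

If $\|w\|_{-1}<\varepsilon_1\mathcal B$, then $C_1\|w\|_{-1}\le c_1\mathcal B/2$. Moreover $\mathcal L(h*w)\ge-\alpha c_1\mathcal B/4$. This follows from (6.2) when $\|w\|_{-1}\ge\varepsilon_2\mathcal B$, and from (2.6) otherwise.

In both cases, Lemma 6 yields

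$$\mathcal L(h*w)+\alpha\big(J(u)-J(u_0)\big)\ge\tfrac14\alpha c_1\big(\mathcal B(u)+\mathcal G(w)\big). \tag{6.3}$$

By (2.5), this proves (6.1). $\square$

The growth estimate (6.1) also controls the piecewise smooth functional (2.2), and permits additional dense noise. In the following bound the impulsive noise stays fixed and contributes no term.

**COROLLARY 1.** *Suppose that (6.1) holds for $J=J_{MS}$. Let $\beta\ge1$ and $\eta\ge0$, and form $\mathcal F_{\beta,\eta}$ with data $\tilde g\in L^1(\Omega')$ in place of $g$. If $u\in\mathcal U\cap SBV(\mathbb R^2)$, $0\le u\le1$ and $\mathcal F_{\beta,\eta}(u)\le\mathcal F_{\beta,\eta}(u_0)$, then*

$$\|u-u_0\|_1\le C_\alpha\big(\|\tilde g-g\|_{L^1(\Omega')}+\eta^{1/2}+\beta^{-1/3}\big)^{3/4}.$$

*Proof.* We use a standard quantization argument. Let $\delta=\beta^{-1/3}$ and

$$\tilde u=\min\{1,\delta\lfloor u/\delta+b\rfloor\},\qquad b\in[0,1).$$

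Then $\tilde u$ vanishes outside $\Omega$, and $|\tilde u-u|\le\delta$. By the coarea formula, the mean over $b$ of $\mathcal H^1(S_{\tilde u}\setminus S_u)$ is at most $\delta^{-1}\|\nabla u\|_1$. For a suitable $b$, Young's inequality gives

$$\alpha J_{MS}(\tilde u)\le\alpha\mathcal H^1(S_u)+\beta\int|\nabla u|^2+\frac{\alpha^2|\Omega|}{4\beta\delta^2}.$$

Comparing the fidelity terms and using the hypothesis on $u$, we obtain

$$\mathcal F(\tilde u)-\mathcal F(u_0)\le2\|\tilde g-g\|_{L^1(\Omega')}+|\Omega'|\eta^{1/2}+C\beta^{-1/3}.$$

Apply (6.1) to $\tilde u$, noting that $\|\tilde u-u_0\|_1\le|\Omega|$ and $\delta\le\delta^{3/4}$. $\square$

We turn to data consisting of one number per pixel. Let $\Pi_\ell$ replace a function by its average on each pixel. Define $g$ as in Section 2, with $\Pi_\ell f_0$ in place of $f_0$ and with $g_*$ constant on each pixel. Put

$$\mathcal F_\ell(u)=\sum_{Q\cap\Omega'\ne\emptyset}\int_Q|\Pi_\ell(h*u)-g|\,dx+\alpha J(u).$$

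**THEOREM 2.** *Under the assumptions of Theorem 1, fix $\alpha\in(0,\alpha_0]$. With probability at least $1-C\exp(-c/\ell)$, every $u\in\mathcal U$ with $\mathcal F_\ell(u)\le\mathcal F_\ell(u_0)$, and in particular every minimizer, satisfies*

$$\|u-u_0\|_{-1}\le C\ell^4,\qquad\|u-u_0\|_1\le\begin{cases}C\ell^2,&J=J_{TV},\\ C\ell^3,&J=J_{MS}.\end{cases}$$

*The constants may depend on $\alpha$.*

*Proof.* In case (A), take $\sigma=\operatorname{sign}(\Pi_\ell f_0-g_*)$, which is again independent of the labels. In both cases (6.3) holds with the stated probability. Let $Y=h*w$. As in (2.5),

$$0\ge\mathcal L(\Pi_\ell Y)+\alpha\big(J(u)-J(u_0)\big)\ge\tfrac14\alpha c_1(\mathcal B+\mathcal G(w))-\|Y-\Pi_\ell Y\|_1 .$$

By Lemma 5, $Y=aSW+\mathcal BF$ with $F\in\mathcal C$. Since $\mathcal C$ is compact, $\|F-\Pi_\ell F\|_1\to0$ uniformly on $\mathcal C$ as $\ell\to0$.

By (3.3), the total variation of $SW$ is at most $2\pi r\|W'\|_1$. The Poincaré inequality on each pixel and part 3 of Lemma 5 give

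$$\|SW-\Pi_\ell SW\|_1\le C\ell(\mathcal B^{3/4}+\mathcal B).$$

For small $\ell$, the terms linear in $\mathcal B$ can be absorbed, which leaves

$$\mathcal B+\mathcal G(w)\le C\ell\,\mathcal B^{3/4}.$$

Thus $\mathcal B\le C\ell^4$ and $\mathcal G(w)\le C\ell^4$, and the estimates follow. The remaining values of $\ell$ are covered by enlarging $C$ in the probability bound. $\square$

## 7. Sharpness of the Assumptions.

We now examine the conditions on the noise, the edges and the kernel.

**THEOREM 3.** *Let $J$ be $J_{TV}$ or $J_{MS}$.*

1. *Let $u_0$ and $h$ be as in Section 2, and let $p_*+\max\{p_0,p_1\}>1/2$. For one of the choices $g_*\equiv0$, $g_*\equiv1$, and every sufficiently small $\alpha>0$, the probability that $u_0$ minimizes $\mathcal F$ tends to zero as $\ell\to0$.*
2. *Let $u_0$ be a cartoon whose edges are only assumed to be locally Lipschitz graphs. Suppose that $u_0$ minimizes (2.3) for some $h\in L^1(\mathbb R^2)$, $g\in L^1(\Omega')$ and $\alpha>0$. Then $K$ is of class $C^{2,1}$ if $h\in BV$, of class $C^3$ if $h\in W^{1,1}$, and real analytic if $h$ is a Gaussian.*
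3. *Suppose that there is no blur, so that $h*u$ is replaced by $u$, and that $p_0,p_1>0$. For every cartoon with $C^2$ edges and every $\alpha>0$, the probability that $u_0$ minimizes $\mathcal F$ tends to zero as $\ell\to0$.*

*Proof.* 1. If $p_1+p_*>1/2$, take $g_*=1$ and $u_1=\chi_\Omega$. Passing from $u_0$ to $u_1$ decreases the fidelity integrand by $h*(u_1-u_0)$ on $E_1\cup E_*$, and increases it by the same amount elsewhere. By the law of large numbers, the change in fidelity converges in probability to

$$\big(1-2(p_1+p_*)\big)\int(u_1-u_0)\,dx<0 .$$

For small $\alpha$, this outweighs the change in $\alpha J$. If $p_0+p_*>1/2$, argue in the same way with $g_*=0$ and $u_1=0$.

2. Write a piece of $K$ as a graph $x_2=b(x_1)$. Replace $b$ by $b+\varepsilon\phi$, where $\phi$ is smooth with compact support. Then $J$ changes by a fixed positive multiple of the change in length. By continuity of translations in $L^1$, the change in $h*u$, divided by $\varepsilon$, converges in $L^1$ to a fixed multiple of

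$$H\phi=\int\phi(x_1)\,h\big(\cdot-(x_1,b(x_1))\big)\,dx_1 .$$

Minimality, for both signs of $\varepsilon$, gives

$$\Big|\int\frac{b'\phi'}{\sqrt{1+b'^2}}\,dx_1\Big|\le C_\alpha\|H\phi\|_{L^1(\Omega')}.$$

By the Hahn-Banach theorem, the integral on the left equals $\int_{\Omega'}\psi\,H\phi$ for some $\psi\in L^\infty(\Omega')$ independent of $\phi$. The function $\varphi(x)=\int_{\Omega'}\psi(x')h(x'-x)\,dx'$ is continuous. Since $b'$ is bounded, it follows that $b\in C^2$ and

$$b''=-(1+b'^2)^{3/2}\,\varphi(x_1,b(x_1)).$$

In the three cases of the statement, $\varphi$ is respectively Lipschitz, $C^1$ and real analytic. The asserted regularity follows from this equation.

3. Choose an arc of $K$ on which the curvature does not vanish. It passes through the interiors of at least $c/\ell$ pixels. With probability tending to one, both labels $0$ and $1$ occur among them.

Replacing a short subarc inside a pixel by its chord strictly decreases $J$. The gray value between the subarc and the chord changes in a direction that is the same along the whole arc. If it increases, make the replacement in a pixel with label $1$. Otherwise use a pixel with label $0$. The fidelity term then decreases as well. $\square$

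Consider a kernel (2.1) and noise as in Theorem 1. Among cartoons with Lipschitz edges, Theorems 1 and 3 show that those which can be recovered exactly are precisely those with $C^{2,1}$ edges. Part 2 also shows that Theorem 1 becomes false if $a=0$ is allowed in (2.1).

## 8. Summary.

For planar cartoons with disjoint closed $C^{2,1}$ edges and out-of-focus blur, $L^1$ deconvolution with a small fixed regularization weight removes fine-grained impulsive noise exactly, with high probability, whenever $p_*+\max\{p_0,p_1\}<1/2$. This holds for total variation and for the piecewise constant Mumford-Shah regularizer. From pixel averages alone, the $L^1$ errors are of second and third order in the pixel size. The proof reduces every competitor to a displacement of the edges plus a remainder that is compact after blurring, and shows that a random set of pixels cannot hide a blurred displacement.

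The constants come from compactness arguments and are not explicit. The case of equality in the noise threshold is not settled here. Neither is the case in which the noise values depend on the corrupted locations while some circle of radius $r$ meets the edges in more than two points.

## REFERENCES

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] L. Bar, N. Sochen, and N. Kiryati. Image deblurring in the presence of impulsive noise. *International Journal of Computer Vision*, 70:279–298, 2006.

[3] L. Bar, N. Sochen, and N. Kiryati. Convergence of an iterative method for variational deconvolution and impulsive noise removal. *Multiscale Model. Simul.*, 6:983–994, 2007.

[4] B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. *Comm. Pure Appl. Math.*, 72:1152–1230, 2019.

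[5] K. Bredies and D. Vicente. A perfect reconstruction property for PDE-constrained total-variation minimization with application in quantitative susceptibility mapping. *ESAIM Control Optim. Calc. Var.*, 25, 2019.

[6] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20:1411–1421, 2004.

[7] E.J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51:4203–4215, 2005.

[8] T.F. Chan and S. Esedoglu. Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.*, 65:1817–1837, 2005.

[9] F.R.K. Chung, R.L. Graham, and R.M. Wilson. Quasi-random graphs. *Combinatorica*, 9:345–362, 1989.

[10] Y. De Castro, V. Duval, and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. *Inverse Problems*, 40, 2024. arXiv:2307.03709.

[11] D.L. Donoho and B.F. Logan. Signal recovery and the large sieve. *SIAM J. Appl. Math.*, 52:577–591, 1992.

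[12] J. Fischer and S. Hensel. Weak-strong uniqueness for the Navier-Stokes equation for two fluids with surface tension. *Arch. Ration. Mech. Anal.*, 236:967–1087, 2020.

[13] T. Hohage and F. Werner. Convergence rates for inverse problems with impulsive noise. *SIAM J. Numer. Anal.*, 52:1203–1221, 2014.

[14] M. Holler and B. Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757, 2022.

[15] M.I. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*, 21:161–176, 1962.

[16] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[17] D. Mumford and J. Shah. Optimal approximations by piecewise smooth functions and associated variational problems. *Comm. Pure Appl. Math.*, 42:577–685, 1989.

[18] M. Nikolova. Minimizers of cost-functions involving nonsmooth data-fidelity terms: Application to the processing of outliers. *SIAM J. Numer. Anal.*, 40:965–994, 2002.

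[19] L.I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[20] J. Wright and Y. Ma. Dense error correction via $\ell^1$-minimization. *IEEE Trans. Inform. Theory*, 56:3540–3560, 2010.

[21] J. Yang, Y. Zhang, and W. Yin. An efficient TVL1 algorithm for deblurring multichannel images corrupted by impulsive noise. *SIAM J. Sci. Comput.*, 31:2842–2865, 2009.
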